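\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbb{I}_{\{#1\}}}
\newcommand{\pa}{\operatorname{par}}
\newcommand{\mh}{\hat{\mathbf m}}

\title{Decoding Random Tree Codes Without a Stack Costs a Worst-Case Factor of $e$ in the Computational Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bac{\i}no\u{g}lu's achievability bound for random tree codes assumes a decoder with $L$ node checks and a stack of $L$ entries. We determine the worst-case price, in node checks, of removing the stack. For every accumulating error cost measure and every fixed $\epsilon>0$, a randomized decoder with at most $(e+\epsilon)L$ checks attains the same bound up to an additive $\delta$. Its memory is polynomial, of degree $O(1/\epsilon)$, in the message length and $\log(1/\delta)$. Conversely, we construct channels with memory on which the bound is at most $1/L$, while every decoder that works through node checks, has $o(L)$ bits of memory and makes at most $(e-\epsilon)L$ checks has a frame error rate bounded away from zero.
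\end{abstract}

\section{Introduction}
Sequential decoders for tree codes trade computation against memory. The stack algorithm \cite{Zig,Jel} never evaluates a node twice, but its storage grows with its running time. The Fano algorithm \cite{Fano} keeps a single path and pays by returning to nodes that it has already seen. The classical lower bounds on computation \cite{JB,Ari} hold for any amount of memory, so they do not say how much of this repetition is unavoidable.

The question takes a precise form in the work of Bac{\i}no\u{g}lu \cite{Bac}, who bounds the frame error rate of irregular random tree codes under stack-based sequential decoding with give-up (SSDGU). The bound holds for every binary-input channel, every tree structure and every accumulating error cost (AEC) measure, with a hard limit $L$ on the number of node checks. The decoder needs room for $L$ stack entries, and $L$ ranges from $10^9$ to $10^{11}$ in the examples of \cite{Bac}. That paper closes by suggesting a low-memory version of the decoder.

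In this paper, we show that, in the generality of that bound, a low-memory version must enlarge the limit by the factor $e=2.718\ldots$, and that any larger factor suffices.

The converse is Theorem~\ref{thm:converse}. For each $\epsilon>0$, we construct tree structures, channels and measures for which the bound of \cite{Bac} is at most $1/L$. On them, every decoder with $(e-\epsilon)L$ checks and $\mu L$ bits of memory fails with probability at least $\delta_0$, where $\mu,\delta_0>0$ depend only on $\epsilon$. The decoder may be randomized and may check nodes in any order. For the linear codes of \cite{Bac}, it sees the channel output only through checks. For tree codes with independent labels, it may read the whole output and sees the code only through checks, and the channel is a binary burst-noise channel. We make no converse claim for memoryless channels.

The matching decoder is given in Theorem~\ref{thm:main}. It makes at most $(e+\epsilon)L$ checks. Whenever SSDGU reaches a decision, it reaches the same decision with probability at least $1-\delta$. For $k$ message bits it stores $(2k/\epsilon)^{O(1/\epsilon)}\log^2(2/\delta)$ nodes, costs and counters, regardless of $L$. This is an asymptotic saving, which takes effect when $L$ grows faster than any power of $k$.

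The constant comes from online bidding. There one submits bids until a bid exceeds an unknown number, and pays for all of them. Geometric bids with a random phase have expected competitive ratio $e$, and Chrobak, Kenyon, Noga and Young \cite{CKNY} proved this optimal. A depth-first search up to a cost threshold resembles a bid, because the next search repeats it. The resemblance alone proves neither direction. A decoder need not search in this way, and it knows $L$, so it might bid everything at once. On the other hand, it does not know which threshold produces a bid of a given size, and a single unseen node can change the answer completely.

The closest earlier results concern branch-and-bound search, since an AEC measure makes the code tree a heap. Let $N$ be the work of best-first search. Iterative deepening \cite{Korf} can need order $N^2$ steps. With memory linear in the depth, Helmert et al.\ \cite{IBEX} obtain $O(N\log C^*)$ expansions for integer costs with optimum $C^*$. For arbitrary costs on binary trees, Karp, Saks and Wigderson \cite{KSW} obtain $N2^{O(\sqrt{\log N})}$ steps in small space, and Borst, Dadush, Huiberts and Kashaev \cite{BDHK} obtain $O(N\log^3N)$ expected steps with $O(\log N)$ words. A parallel version is studied in \cite{PPSV}. These algorithms use less memory than ours, but the overhead factors in their guarantees are unbounded. The superlinear lower bound in \cite{BDHK} is for a different task, the exact selection of the $N$th smallest cost by walking in a tree of unbounded depth.

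We borrow several techniques. The converse divides time into windows as Borodin and Cook do \cite{BC}, uses a weighting argument in the style of \cite{CKNY}, and applies the usual size-biasing of branching processes \cite{LPP}. The decoder uses random pivots as in \cite{KSW,BDHK}, cutoffs on many scales in the spirit of \cite{LSZ}, and a bound on wasted rounds by the depth of the tree as in \cite{KZ}.

Section~\ref{sec:desc} fixes the codes and the decoding model. Section~\ref{sec:main} proves the converse and then the matching achievability result. Section~\ref{sec:concl} discusses what remains open.

\section{Descriptions}\label{sec:desc}
\subsection{Encoding}
A uniform message $\mathbf m\in\{0,1\}^k$ is encoded into $\mathbf x\in\{0,1\}^n$. A \emph{tree structure} is a non-decreasing function $s$ with $s(1)\ge1$ and $s(n)=k$. In a tree code with this structure, $\mathbf x_t$ depends only on $\mathbf m_{1:s(t)}$. Let $1=b_1<b_2<\cdots$ be the times at which new message bits arrive. Stage $h$ runs from $b_h$ until just before the next arrival, or until the end of the codeword.

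A \emph{node} at stage $h$ is a binary string of length $s(b_h)$. The root is the empty string, and the terminal nodes are the messages. The parent of $v$ is denoted by $\pa(v)$. The coded bits that a node produces during its stage form its \emph{label}. The labels on the path to a node form its \emph{code prefix}.

In the \emph{linear ensemble} of \cite{Bac}, $\mathbf x=\mathbf G\mathbf m$, where the entries $\mathbf G_{tj}$ with $j\le s(t)$ are independent uniform bits and the others are zero. In the classical \emph{independent-label ensemble}, all labels are independent and uniform.

\subsection{Decoding}
Let $\mathbf y$ be the channel output. A non-negative measure $d(\mathbf x_{1:t},\mathbf y_{1:t})$ is an \emph{AEC measure} if it is non-decreasing in $t$. The cost $d(v)$ of a node is the measure evaluated on its code prefix, and the root has cost $0$. A \emph{node check} evaluates the cost of one node. Repeated checks are counted every time.

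We break ties by the \emph{key} $\kappa(v)=(d(v),v)$. Pairs are compared lexicographically, and strings are compared in dictionary order with prefixes first. Keys increase strictly along every path. Let $\mh$ be the terminal node with the least key. A non-root node $v$ is \emph{needed} if $\kappa(\pa(v))<\kappa(\mh)$, and $N$ denotes the number of needed nodes.

The stack algorithm repeatedly removes the stored node with the least key. It stops if that node is terminal, and otherwise checks and stores its children. It therefore checks exactly the needed nodes. SSDGU returns $\mh$ if $N\le L$ and gives up otherwise. Let $\bar N$ be the number of non-root nodes whose parent has cost at most $d(\mathbf m)$. Theorem~1 of \cite{Bac} states that the frame error rate of SSDGU is at most
\begin{equation}\label{eq:DE}
D_{\rm E}=\Pr(\bar N\ge L)+\Pr\bigl(d(\mathbf m')\le d(\mathbf m)\text{ for some }\mathbf m'\ne\mathbf m\bigr).
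\end{equation}
Since $N\le\bar N$, this holds for either ensemble.

\subsection{Memory}
The converse applies to the following class.

\begin{definition}
An \emph{$(S,T)$-decoder} has at most $2^S$ states and makes at most $T$ checks. At each step it either halts with a decision, or checks an arbitrary node and moves to a new state that may depend on the answer. Its choices may be arbitrary functions of its state, the step number, an unlimited read-only random string, and any side information that it is given.
\end{definition}

For our own decoder, we count \emph{registers}. A register holds one cost value or $O(k)$ bits. Costs are only copied and compared. As in \cite{Bac}, computation is measured in node checks.

\section{Main Results}\label{sec:main}
We use two standard inequalities. First, for $p$ independent centered variables, each confined to an interval of length $B$, the probability that some partial sum exceeds $a>0$ is at most $\exp(-2a^2/(pB^2))$ \cite{Hoef}. Second, the uniform distance between a distribution function and its empirical version from $\sigma$ independent samples exceeds $a$ with probability at most $2e^{-2\sigma a^2}$ \cite{Mas}. The mean of that distance is therefore at most $2/\sqrt\sigma$.

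We begin with the converse.

\begin{theorem}\label{thm:converse}
For every $\epsilon\in(0,1]$ there are $\mu,\delta_0>0$ such that the following holds for infinitely many $L$. There are a tree structure with $k,n=\Theta(\log L)$, a binary-input channel with memory, and an AEC measure with integer values of size $O(1)$, for which $D_{\rm E}\le1/L$ but every $(\mu L,(e-\epsilon)L)$-decoder has frame error rate at least $\delta_0$. The implied constants depend only on $\epsilon$. This holds in each of two settings:
\begin{enumerate}
\item[(a)] The code comes from the linear ensemble. The decoder is given $\mathbf G$ and sees $\mathbf y$ only through checks.
\item[(b)] The code comes from the independent-label ensemble, and the channel adds binary noise that is independent of its input. The decoder is given $\mathbf y$ and sees the code only through checks, each of which may reveal the entire code prefix of its node.
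\end{enumerate}
\end{theorem}

\begin{proof}
We first work with a randomly marked tree, and realize it by channels at the end.

\emph{Step 1: The marked tree.}
Put $c=e-\epsilon/2$. Choose a power of two $q\ge4$ so large that
\begin{equation}\label{eq:q}
cq>(e-\epsilon)(q+3),\qquad c':=\frac{c+2/q}{(1-1/q)^2}<e .
\end{equation}
Since $c'<e$, we can choose an integer $\ell>q$ with
\begin{equation}\label{eq:ell}
\sum_{i=q}^{\ell}\frac1i>c'+\frac{c'}{e}\sum_{i=1}^{\ell-1}\frac1i .
\end{equation}
Let $W$ tend to infinity through powers of two, and set
\[
L=(q+3)\ell W,\qquad \omega=\lfloor cW\rfloor,\qquad \zeta=(q\ell)^{-2},\qquad \mu=\frac{\zeta^2}{2(q+3)\ell}.
\]
The tree has $\ell$ blocks of $\ell$ stages each. The stages of a block are called its levels $1,\dots,\ell$. The branching factor into level $1$ is $W$, and into every other level it is $q$. Thus $k=\ell\log_2W+\ell(\ell-1)\log_2q$.

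Draw $\xi_1,\dots,\xi_\ell$ in order, independently of $\mathbf m$. Block $j$ is \emph{active} if $\xi_1+\dots+\xi_{j-1}<q\ell$. In that case $\xi_j$ is uniform on $\{q,\dots,\ell\}$, and otherwise $\xi_j=1$. The active blocks form an initial segment, and
\begin{equation}\label{eq:xi}
\sum_{j\text{ active}}\xi_j\ge q\ell,\qquad \sum_{j=1}^{\ell}\xi_j\le(q+2)\ell .
\end{equation}
Each non-root node receives a mark in $\{0,1,*\}$. In block $j$, the transmitted path carries $\xi_j-1$ ones followed by $\ell-\xi_j+1$ stars. Every other node is independently marked $1$ with probability $1/q$, and $0$ otherwise.

A word is \emph{admissible} if it is a prefix of a concatenation of $\ell$ words of the form $1^i*^{\ell-i}$ with $0\le i<\ell$. If the marks on the path to $v$ form an admissible word with $i_j$ ones in block $j$, put
\[
d(v)=\sum_{j=1}^{\ell}i_j\,\ell^{\ell-j}<\ell^\ell .
\]
Otherwise put $d(v)=\ell^\ell$. This cost is non-decreasing along paths.

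Let $\rho$ be the root or a non-terminal node at the end of a block. A descendant of $\rho$ at level $i$ of the next block is \emph{exposed} if its ancestors at levels $1,\dots,i-1$ of that block all have mark $1$.

\emph{Step 2: The stack algorithm succeeds.}
Let $\rho_j$ be the transmitted node just before block $j$. Consider an admissible path that leaves the transmitted path in block $j$. It meets no star after leaving, so it ends in that block, where its word is $1^i$ with $i<\ell$. Hence $\mathbf m$ is the only admissible terminal node, and the second term of \eqref{eq:DE} is zero. The path just considered has cost at most $d(\mathbf m)$ exactly when $i<\xi_j$.

It follows that $\bar N$ counts the exposed nodes below $\rho_j$ at levels $1,\dots,\xi_j$, for every $j$, together with at most $q\ell^2$ other nodes. Condition on $\mathbf m$ and the $\xi_j$. The subtrees of the wrong children of the nodes $\rho_j$ contribute independent amounts, each at most $q^\ell$. In block $j$ there are $W-1$ of them, each with mean $\xi_j$. All other contributions total $O(1)$. By \eqref{eq:xi} and Hoeffding's inequality,
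\begin{equation}\label{eq:stackok}
D_{\rm E}=\Pr(\bar N\ge L)\le e^{-\Omega(W)} .
\end{equation}

\emph{Step 3: One block without a transmitted path.}
Fix a $(\mu L,(e-\epsilon)L)$-decoder and its random string. We strengthen a check so that it reveals all marks on the path to the checked node, and say that it \emph{touches} every node of that path. We make the decoder check its final decision, if it is a message, and then check the root forever. It now has at most $2^{\mu L+1}$ states. Its behavior on otherwise impossible answers may be defined arbitrarily.

Fix a node $\rho$ as in Step~1, an integer $t_0\ge0$, and the marks of all nodes that are not proper descendants of $\rho$. Under the law $\Pr_0$, all proper descendants of $\rho$ are independently marked $1$ with probability $1/q$, and $0$ otherwise. Divide the checks after the first $t_0$ into windows of $\omega$ checks. Let $n_i$ be the number of exposed level-$i$ nodes below $\rho$ that are not touched in the first $i$ windows. We claim that for large $W$, uniformly in all these choices,
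\begin{equation}\label{eq:miss}
\sum_{i=q}^{\ell}\E_0[n_i]\ge\frac{W}{4q}.
\end{equation}

Let $a_r(i)$ be the number of distinct exposed level-$i$ nodes touched in window $r$, and let $a_r^+(i)$ count those with mark $1$. Let $\mathcal G$ be the event that every level has at least $(1-\frac1{2q})W$ exposed nodes and that
\begin{equation}\label{eq:luck}
a_r^+(i)\le a_r(i)/q+\zeta W\qquad(1\le r,i\le\ell).
\end{equation}
The number of exposed nodes at a level is a sum of $W$ independent bounded variables of mean one. So the first requirement holds with probability tending to one.

For \eqref{eq:luck}, run window $r$ from a \emph{fixed} state, and reveal the marks of each checked path from the top down. When a mark is first revealed, we already know whether its node is exposed. The marks of exposed level-$i$ nodes, in order of first appearance, are therefore an initial segment of $\omega$ independent Bernoulli$(1/q)$ variables. As $\omega\le3W$, this run violates \eqref{eq:luck} for a given $i$ with probability at most $\exp(-2\zeta^2W/3)$. The actual window starts in one of at most $2^{\mu L+1}=2^{\zeta^2W/2+1}$ states. A union bound over the states, $r$ and $i$ gives $\Pr_0(\mathcal G)\ge1/2$ for large $W$.

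Assume $\mathcal G$. The parent of a touched exposed node at level $i+1$ is touched, exposed and marked $1$. Hence
\[
a_r(i+1)\le q\,a_r^+(i)\le a_r(i)+q\zeta W .
\]
A check touches at most one exposed node with mark $0$, so $\sum_i(a_r(i)-a_r^+(i))\le\omega$. With \eqref{eq:luck}, this gives $(1-1/q)\sum_i a_r(i)\le(c+\ell\zeta)W$. Consequently the function
\[
g_r(i)=\frac{a_r(i)/W+(\ell-i)q\zeta}{1-1/q},\qquad 1\le i\le\ell,
\]
is non-negative and non-increasing, and $\sum_i g_r(i)\le c'$.

Suppose that $n_i<W/(2q)$ for every $i\in\{q,\dots,\ell\}$. Then $\sum_{r\le i}a_r(i)\ge(1-1/q)W$, and so $\sum_{r\le i}g_r(i)\ge1$, for all these $i$. Dividing by $i$ and summing, we get
\begin{equation}\label{eq:dual}
\sum_{i=q}^{\ell}\frac1i\le\sum_{r=1}^{\ell}\sum_{i=r}^{\ell}\frac{g_r(i)}{i}.
\end{equation}
The term $r=1$ is at most $c'$. For $r\ge2$, write $g_r(i)=\sum_{p=1}^{\ell}\gamma_p\ind{i\le p}$, where $\gamma_p\ge0$ and $\sum_p p\gamma_p\le c'$. For $p\ge r$,
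\[
\sum_{i=r}^{p}\frac1i\le\ln\frac{p}{r-1}\le\frac{p}{e(r-1)} .
\]
So the $r$th term of \eqref{eq:dual} is at most $c'/(e(r-1))$, which contradicts \eqref{eq:ell}. Thus on $\mathcal G$ some $n_i$ with $i\ge q$ is at least $W/(2q)$, and \eqref{eq:miss} follows.

\emph{Step 4: All blocks.}
Return to the marked tree of Step~1. Let $v_j$ be the first starred node of block $j$. Let $T_j$ be the number of checks made before $v_j$ is first touched, possibly infinite, and let $T_0=0$. Let $\mathcal E_j$ be the event that block $j$ is inactive or $T_j\ge T_{j-1}+\xi_j\omega$.

Condition on $\xi_1,\dots,\xi_{j-1}$, on $\rho_j$, and on the marks of all nodes that are not proper descendants of $\rho_j$. The first $T_{j-1}$ checks touch no proper descendant of $\rho_j$. Hence this information determines $T_0,\dots,T_{j-1}$, the events $\mathcal E_1,\dots,\mathcal E_{j-1}$, and whether block $j$ is active. If the block is inactive or $T_{j-1}=\infty$, then $\mathcal E_j$ holds. Otherwise, apply Step~3 with $\rho=\rho_j$ and $t_0=T_{j-1}$.

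Given $\xi_j=i$, the node $v_j$ is uniform among the $Wq^{i-1}$ level-$i$ descendants of $\rho_j$. Given also $v_j=v$, the marks outside the subtree rooted at $v$ have the law $\Pr_0(\,\cdot\mid v\text{ exposed})$. These marks determine when $v$ is first touched. Since $\Pr_0(v\text{ exposed})=q^{-(i-1)}$, the conditional probability of $\mathcal E_j$ given $\xi_j=i$ is
\[
\frac{1}{Wq^{i-1}}\sum_v q^{i-1}\,{\Pr}_0(v\text{ is exposed and untouched in the first $i$ windows})=\frac{\E_0[n_i]}{W}.
\]
Averaging over $i$ and using \eqref{eq:miss} gives at least $1/(4q\ell)$. Therefore all the $\mathcal E_j$ hold together with probability at least $(4q\ell)^{-\ell}$.

On this event, \eqref{eq:xi} and \eqref{eq:q} give $T_j\ge q\ell\omega>(e-\epsilon)L+1$ for the last active block and large $W$. A correct decision would have touched $v_j$ earlier. So the decoder fails with probability at least $(4q\ell)^{-\ell}$, for every value of its random string.

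\emph{Step 5: The channels.}
Give each stage $\nu=4k$ coded bits, so that $n=\ell^2\nu$. The channel draws the $\xi_j$. These prescribe a symbol in $\{1,*\}$ for each stage, namely the mark of the transmitted node. In both settings, the measure at time $t$ is the cost of Step~1 applied to the marks of the stages completed by then. It is an AEC measure.

For (a), at the end of stage $h$ the channel outputs a table $\{0,1\}^{h\nu}\to\{0,1,*\}$, and at other times it outputs a blank. The entry at $\mathbf x_{1:h\nu}$ is the prescribed symbol. The other entries are independently $1$ with probability $1/q$, and $0$ otherwise. The mark of a node is the entry at its code prefix. Except with probability at most $\ell^22^{k-\nu}$, all $\ell^2$ diagonal blocks of $\mathbf G$ have full column rank. For every such $\mathbf G$, distinct nodes of a stage have distinct code prefixes, so the marks have exactly the law of Step~1.

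For (b), say that a string of $\nu$ bits has type $*$ if it is zero, type $1$ if it is nonzero and starts with $\log_2q$ zeros, and type $0$ otherwise. In each stage, the channel adds a uniform string of the prescribed type. Let $z_v$ be the sum of the label of $v$ and the corresponding segment of $\mathbf y$, and let the mark of $v$ be the type of $z_v$. The output $\mathbf y$ is uniform and independent of the collection formed by $\mathbf m$, the $\xi_j$ and the $z_v$. Off the transmitted path, the $z_v$ are independent and uniform.

Replace every off-path $z_v=0$ by a fresh uniform string of type $1$. This changes the instance with probability at most $2^{k+1-\nu}$. The marks now have the law of Step~1, and given the marks, the $z_v$ are independent and uniform within their types. A read-only random string can supply $\mathbf y$ and one string of each type for each node. Code prefixes can then be computed from marks, so a decoder in setting (b) is a decoder for the marked tree with the same number of states.

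In both settings the exceptional probability is $o(1/L)$. The theorem follows from \eqref{eq:stackok} and Step~4, with $\delta_0=\frac12(4q\ell)^{-\ell}$.
\end{proof}

We now construct a decoder that meets this bound. From here on, the code and $\mathbf y$ are fixed, and all probabilities refer to the decoder's own choices.

The \emph{rank} of a non-root node is $\pi(v)=(\kappa(\pa(v)),v)$. Ranks are distinct and increase along paths. The rank of $v$ is known as soon as its parent has been checked. A \emph{threshold} is a rank or $\pm\infty$. Let $\tau$ be the largest rank of a needed node, so that $v$ is needed exactly when $\pi(v)\le\tau$. The decoder does not know $\tau$.

For a binary string $z$ of length at most $k$, the \emph{cell} $z$ is the set of non-root nodes having $z$ as a prefix. Let $f_z(U)$ count its nodes of rank at most $U$. A \emph{scan} of $z$ with threshold $U$ and cap $K$ walks from the root to the cell and checks these nodes depth first. It stops with an \emph{overflow} if it would have to check more than $K$ of them. Thus it overflows exactly when $f_z(U)>K$. It uses $O(k)$ registers and at most $k+\min\{f_z(U),K\}$ checks.

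The following selection routine is slow, but we will run it on only a small fraction of the cells.

\begin{lemma}\label{lem:select}
A randomized procedure with $O(k)$ registers returns the $p$th smallest rank in a given cell, or reports that the cell has fewer than $p$ nodes. It is always correct. With probability at least $1-\delta_1$ it makes at most $Qp$ checks, where $Q=O(k^2(k+\log(1/\delta_1)))$ is a positive integer.
\end{lemma}

\begin{proof}
For $|z|\le j\le k$, let $\mathcal B_j$ consist of the nodes of the cell $z$ that have no $1$ after position $j$. Let $\theta_j$ be the $p$th smallest rank in $\mathcal B_j$, or $\infty$ if there is none. The set $\mathcal B_{|z|}$ lies on one path, so $\theta_{|z|}$ is found directly. We want $\theta_k$.

At most $(k+1)p$ nodes of $\mathcal B_{j+1}$ have rank at most $\theta_j$. Indeed, at most $p$ of them lie in $\mathcal B_j$. For any other such node $v$, take the shortest node of length at least $j+1$ on the path to $v$, and change its bit $j+1$ from $1$ to $0$. The result is an earlier sibling of that node. It lies in $\mathcal B_j$, has rank below $\pi(v)$, and arises from at most $k$ nodes $v$.

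Given $\theta_j$, one depth-first pass therefore lists these nodes with $O(kp)$ checks. If there are fewer than $p$, then $\theta_{j+1}=\infty$. Otherwise, maintain an interval of ranks containing $\theta_{j+1}$. In one pass, choose a uniform listed rank in the interval by reservoir sampling. In a second pass, count the listed ranks up to this pivot, and either stop or shrink the interval. Each pivot multiplies the expected number of remaining candidates by at most $3/4$. More than $t$ pivots are thus required with probability at most $2^{k+1}(3/4)^t$. A union bound over $j$ finishes the proof.
\end{proof}

The decoder will scan cells in batches, with thresholds predicted from a sample of the batch. A cell that overflows is cut in two, and the work spent on it is lost. To keep this loss small, we use random caps with a heavy tail.

Fix $0<\alpha\le10^{-3}$, $0<\delta\le1/2$ and a positive integer $u$, called the \emph{unit}. Set
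\[
A=\Bigl\lceil\Bigl(\frac{k+1}{\alpha^2}\Bigr)^{1/\alpha}\Bigr\rceil,\quad J=\lceil\ln A\rceil+2,\quad R=2(k+1)J,\quad I=(2J+6)A,\quad \sigma=4I^2 .
\]
Take $Q$ from Lemma~\ref{lem:select} with $\delta_1=\delta/(2^{k+2}\sigma I)$, and put $P=2\sigma IQA$. A \emph{random cap} $K$ takes values in $[u,Au]$, with $\Pr(K\ge x)=(u/x)^\alpha$ on that interval. Define the non-decreasing weight
\[
w(x)=\begin{cases}\min\{x,\,u^\alpha x^{1-\alpha}\},&0\le x\le Au,\\ uA^{1-\alpha}/\alpha,&x>Au.\end{cases}
\]

\begin{lemma}\label{lem:cap}
For all $x\ge0$ we have $w(x)\le Au$,
\[
x\Pr(K\ge x)=w(x)\ind{x\le Au},\qquad\text{and}\qquad \E[K\ind{K<x}]\le2\alpha w(x).
\]
For $x>Au$ we also have $w(x)\le\alpha x/(k+1)$.
\end{lemma}

\begin{proof}
The largest value of $w$ is $Au\cdot A^{-\alpha}/\alpha\le\alpha Au/(k+1)$, which gives the first and last claims. The identity follows from the law of $K$. The expectation is zero for $x\le u$. For $u<x\le Au$, it equals $\int_u^x\alpha u^\alpha t^{-\alpha}\,dt\le2\alpha w(x)$. For $x>Au$, the atom at $Au$ adds $uA^{1-\alpha}$, and the total is at most $(1+2\alpha)uA^{1-\alpha}\le2\alpha w(x)$.
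\end{proof}

A \emph{batch} $X$ is a set of at most $P$ disjoint cells. Its weight at threshold $U$ is $F(U)=\sum_{z\in X}w(f_z(U))$. When the batch is formed, the decoder independently draws a cap $K_z$ for each cell, a phase $\phi$ uniform on $[0,1)$, and $\sigma$ cells $z_1,\dots,z_\sigma$ uniformly from $X$ with replacement. With $g=u/(2J+6)$, it estimates $F$ by
\[
\hat F(U)=\frac{|X|}{\sigma}\sum_{a=1}^{\sigma}g\Bigl\lfloor\frac{w(f_{z_a}(U))}{g}\Bigr\rfloor .
\]
Let $p_i$ be the least integer with $w(p_i)\ge ig$, for those $i\ge1$ for which it exists. There are at most $I$ such indices, and $p_i\le2Au$. Since $\lfloor w(f_z(U))/g\rfloor=\sum_i\ind{f_z(U)\ge p_i}$, the whole function $\hat F$ is obtained from at most $\sigma I$ calls to Lemma~\ref{lem:select}.

The \emph{bids} of the batch are $\beta_j=Pu\,e^{j+\phi}$ for $0\le j<J$. Let $U_j$ be the least rank with $\hat F(U_j)\ge\beta_j$, or $\infty$ if there is none. Since $\hat F\le PAu$, we have $U_{J-1}=\infty$. The decoder keeps these thresholds and the integer parts of the caps, and discards the sample.

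The decoder maintains a set of disjoint \emph{current} cells that covers all terminal nodes. A current cell is \emph{waiting} until it is placed in a batch. Each current cell has a \emph{reach}, a threshold up to which all its nodes are known to have been checked. \emph{Step $j$} of a batch scans each of its still current cells $z$ with threshold $U_j$ and cap $K_z$, with two possible outcomes:
\begin{itemize}
\item If the scan finishes, the reach of $z$ becomes the larger of its old value and $U_j$.
\item If it overflows, $z$ is \emph{split}. It is replaced by the waiting cells $z0$ and $z1$, which inherit its old reach.
\end{itemize}
A cell of length $k$ has one node and never overflows.

\begin{algorithm}
\caption{Batch search with unit $u$}\label{alg}
\begin{algorithmic}[1]
\STATE Start with the empty string as the only cell, waiting, with reach $-\infty$.
\LOOP
\STATE \emph{Flush:} while there are waiting cells, form a batch from $P$ of them, or from all of them if there are fewer, and perform its step $0$.
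\STATE \emph{Test:} let $\mathbf m'$ be the terminal node of least key checked so far, if any. Return $\mathbf m'$ if every current cell has reach $\infty$, or reach $\pi(v)$ with $\kappa(\pa(v))>\kappa(\mathbf m')$.
\STATE \emph{Round:} repeat $R$ times: among the current cells that are in batches, choose one with least reach, and perform the next step of its batch. Do nothing if there is no such cell or its reach is $\infty$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:batch}
There is $\Gamma=(2k/\alpha)^{O(1/\alpha)}\log^2(2/\delta)$ such that the following holds for every tree code, AEC measure, channel output and integer $u\ge\Gamma$. Algorithm~\ref{alg} always returns $\mh$. With probability at least $1-\delta$, it makes at most $(e+250\alpha)N+\Gamma u$ checks. During its first $t$ checks it uses at most $\Gamma(1+t/u)$ registers.
\end{theorem}

\begin{proof}
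\emph{Step 1: Correctness and scheduling.}
Call a current cell \emph{open} if its reach is at most $\tau$. If no cell is open, then $\mh$ has been checked, so $\mathbf m'=\mh$ and the test passes. Conversely, if the test passes, then $\kappa(\mathbf m')\ge\kappa(\mh)$ shows that no cell is open. So the output is always $\mh$.

For a batch, let $j^*$ be the least $j$ with $U_j>\tau$, and call steps $0,\dots,j^*$ \emph{essential}. Call a round \emph{late} if, at one of its $R$ repetitions, no cell in a batch is open. A round that is not late performs $R$ essential steps. Indeed, before step $j\ge1$ the chosen open cell has reach at least $U_{j-1}$, so $U_{j-1}\le\tau$.

At the start of a round, all current cells are in batches and at least one is open. During a late round, each of those open cells is split or ceases to be open. Splitting a cell that is not open creates no open cell. Hence the least length of an open cell never decreases, and each late round increases it or leaves no open cell. There are thus at most $k+1$ late rounds, and at most $(k+1)R$ non-essential steps. There are fewer than $2^{k+1}$ batches, each with at most $J$ steps, so the algorithm terminates.

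\emph{Step 2: The bids of one batch.}
Fix a batch $X$, and condition on the random choices of all earlier batches. These determine $X$, because the answers in Lemma~\ref{lem:select} are not random. Let $\Delta=\sup_U|\hat F(U)-F(U)|$. Rounding contributes at most $Pg$ to $\Delta$. For each $i$, the fraction of sampled cells with $f_z(U)\ge p_i$ is an empirical distribution function of $U$. Therefore
\[
\E[\Delta]\le Pg+PgI\frac{2}{\sqrt\sigma}=\frac{Pu}{J+3}.
\]
At thresholds below $U_j$ we have $\hat F<\beta_j$. One more node increases $F$ by at most $Au$, since the cells are disjoint. Hence $F(U_j)\le\beta_j+\Delta+Au$, also when $U_j=\infty$.

Step $j\ge1$ is essential exactly when $\beta_{j-1}\le\hat F(\tau)$. Averaging over the phase, with the sample fixed, gives
\[
\E_\phi\Bigl[\sum_{j\le j^*}\beta_j\Bigr]\le(e-1)Pu+e\int_0^\infty Pu\,e^{x}\,\ind{Pu\,e^x\le\hat F(\tau)}\,dx\le2Pu+e\hat F(\tau).
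\]
Put $\Sigma=\sum_{j\le j^*}F(U_j)$. Since $JA\le P$, we obtain
\begin{equation}\label{eq:bids}
\E[\Sigma]\le eF(\tau)+2Pu+(J+e)\E[\Delta]+JAu\le eF(\tau)+4Pu .
\end{equation}

\emph{Step 3: The cost of one batch.}
Define the following variables, whether or not all essential steps are eventually performed:
\begin{align*}
C&=\sum_{j\le j^*}\sum_{z\in X}\min\{f_z(U_j),K_z\},&
V&=\sum_{z\in X}K_z\ind{K_z<f_z(U_{j^*})},\\
Y&=\sum_{z\in X}f_z(\tau)\ind{f_z(U_{j^*})\le K_z},&
H&=\sum_{z\in X}w(f_z(\tau))\ind{f_z(\tau)>Au}.
\end{align*}
Here $C$ bounds the checks made inside cells by essential steps. The variable $V$ adds the caps of the cells that those steps would split, and $Y$ counts the needed nodes in the other cells.

The caps are independent of the thresholds. So Lemma~\ref{lem:cap} gives $\E[C]\le(1+2\alpha)\E[\Sigma]$ and $\E[V]\le2\alpha\E[\Sigma]$. A cell with $f_z(\tau)\le K_z$ contributes at least $f_z(\tau)$ to $Y+V$, so the same lemma gives $\E[Y+V+H]\ge F(\tau)$. Put
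\[
\lambda=e(1+80\alpha)\le3,\qquad Z=C+36V-\lambda(Y+H).
\]
Then $Z\le C+39V-\lambda(Y+V+H)$, and \eqref{eq:bids} yields
\[
\E[Z]\le(1+80\alpha)\E[\Sigma]-\lambda F(\tau)\le5Pu .
\]

The variable $Z/(Pu)$ lies in an interval of length $B=(J+39)A$. By Hoeffding's lemma, the conditional mean of $\exp\bigl(8B^{-2}(Z/(Pu)-6)\bigr)$ is at most one. The product of these factors over successive batches is therefore a non-negative supermartingale. Let $n_b$ be the final number of batches, and let unindexed sums run over all batches. By optional stopping and Markov's inequality, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:mart}
\sum C\le\lambda\sum(Y+H)-36\sum V+6Pu\,n_b+PuB^2\ln(2/\delta).
\end{equation}

\emph{Step 4: Adding the batches.}
A cell counted in $Y$ is either current at the end or is split by a non-essential step. Cells of the first kind are disjoint. There are at most $(k+1)RP$ of the second kind, each contributing at most $Au$. Also, every node lies in at most $k+1$ cells, and no cell is placed in two batches. With the last claim of Lemma~\ref{lem:cap}, this gives
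\begin{equation}\label{eq:credit}
\sum Y\le N+(k+1)RPAu,\qquad \sum H\le\alpha N .
\end{equation}

Next we bound $n_b$. A split in an essential step contributes at least $u$ to $\sum V$. So there are at most $u^{-1}\sum V+(k+1)RP$ splits, and at most $1+2(Pu)^{-1}\sum V+2(k+1)R$ batches of full size $P$.

A smaller batch takes all waiting cells, and every later cell of the same flush is a proper extension of one of them. Thus a flush forms at most $k+1$ smaller batches. By Step~1, there are at most $k+2+Jn_b/R$ flushes. Since $R=2(k+1)J$, there are at most $(k+1)(k+2)+n_b/2$ smaller batches. Combining the two counts,
\begin{equation}\label{eq:nb}
Pu\,n_b\le4\sum V+O(kR)\,Pu .
\end{equation}

With probability at least $1-\delta/2$, all calls to Lemma~\ref{lem:select} meet their bound, as there are at most $2^{k+1}\sigma I$ of them. Sampling then costs at most $\sigma IQ\cdot2Au=Pu$ checks per batch. Walking to the cells costs at most $JPk\le Pu$ checks per batch, provided that $u\ge Jk$. The total number of checks is therefore at most
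\[
\sum C+2Pu\,n_b+(k+1)RPAu .
\]
Substitute \eqref{eq:mart}, \eqref{eq:credit} and \eqref{eq:nb}. The coefficient of $\sum V$ is $-36+8\cdot4<0$, so the total is at most
\[
\lambda(1+\alpha)N+O\bigl(kRA+B^2\ln(2/\delta)\bigr)Pu .
\]
We have $\lambda(1+\alpha)\le e+250\alpha$. Take $\Gamma$ to be a sufficiently large constant multiple of $P(kRA+B^2\ln(2/\delta))$. It exceeds $Jk$ and has the stated size.

Finally, a scan overflows only after at least $u$ checks. After $t$ checks there have been at most $1+2t/u$ cells, and no more batches than cells. Each cell and each batch takes $O(J)$ registers, and sampling and scanning take $O(\sigma I+k)$ more.
\end{proof}

It remains to choose the unit. Trying a few widely separated scales preserves the average computation of the stack algorithm as well as its hard limit.

\begin{theorem}\label{thm:main}
Let $0<\epsilon\le1$, $0<\delta\le1/2$ and $L\ge1$. There is a randomized decoder with the following properties for every tree code with $k$ message bits, every AEC measure and every channel output.
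\begin{enumerate}
\item[(i)] It uses at most $(2k/\epsilon)^{O(1/\epsilon)}\log^2(2/\delta)$ registers and at most $(e+\epsilon)L$ checks.
\item[(ii)] It returns $\mh$ or gives up. If $N\le L$, it gives up with probability at most $\delta$.
\item[(iii)] Its expected number of checks is at most $(e+\epsilon)\min\{N,L\}$.
\end{enumerate}
In particular, on every channel its frame error rate is at most $D_{\rm E}+\delta$, with $D_{\rm E}$ evaluated at the limit $L$.
\end{theorem}

\begin{proof}
Since $N<2^{k+1}$, we may assume $L\le2^{k+1}$. Put $\Lambda=e^{20/\epsilon}$, $\eta=\epsilon/(4\Lambda^2)$ and $\delta'=\min\{\delta,\epsilon/(20L)\}$. Take $\Gamma$ from Theorem~\ref{thm:batch} with $\alpha=\epsilon/1000$ and failure probability $\delta'$.

A \emph{trial of size $M$} sets $u=\lfloor\eta M/\Gamma\rfloor$. If $u\ge\Gamma$, it runs Algorithm~\ref{alg}. Otherwise $M<2\Gamma^2/\eta$, and it runs the stack algorithm. In either case it is cut off before exceeding $(e+\epsilon/2)M$ checks. A trial uses $O(\Gamma^2/\eta)$ registers, which is the bound in (i). If $N\le M$, then with probability at least $1-\delta'$ it returns $\mh$ within $(e+\epsilon/4)N+\eta M$ checks, which is below the cutoff.

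Draw $\theta$ uniformly from $[0,1)$. Run trials at those sizes $L\Lambda^{-i-\theta}$, $i=1,2,\dots$, that are at least one, in increasing order, and then at size $L$. Stop as soon as a trial returns a message, and give up if none does. The total number of checks is at most $(e+\epsilon/2)L\Lambda/(\Lambda-1)\le(e+\epsilon)L$. This proves (i), and the last trial gives (ii).

Let $N'=\min\{N,L\}$. The expected sum of the sizes below $N'$ is at most
\[
\int_1^\infty L\Lambda^{-x}\,\ind{L\Lambda^{-x}<N'}\,dx\le\frac{N'}{\ln\Lambda}=\frac{\epsilon N'}{20}.
\]
These trials therefore cost at most $\epsilon N'/5$ on average. If $N>L$, the only other trial costs at most $(e+\epsilon/2)L$. If $N\le L$, the least size $M\ge N$ satisfies $M\le\Lambda^2N$. With probability at least $1-\delta'$, that trial ends the decoding within $(e+\epsilon/2)N$ checks. The complementary event adds at most $4L\delta'\le\epsilon/5$ to the mean. This proves (iii).

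By (ii), the frame error rate exceeds that of SSDGU by at most $\delta$, and \eqref{eq:DE} gives the last assertion.
\end{proof}

The two theorems meet on the examples of Theorem~\ref{thm:converse}. There $k=O(\log L)$ and the costs are bounded integers. With $\delta=1/L$, the decoder of Theorem~\ref{thm:main} uses $(\log L)^{O(1)}$ bits and $(e+\epsilon)L$ checks, and its frame error rate is at most $2/L$. With $(e-\epsilon)L$ checks, even $\mu L$ bits leave a frame error rate of at least $\delta_0$.

\section{Conclusion}\label{sec:concl}
The achievability bound of \cite{Bac} survives, up to an arbitrarily small additive term, when the stack is replaced by memory polynomial in the message length and the computational limit is multiplied by $e+\epsilon$. Over all channels, tree structures and AEC measures, no factor below $e$ is possible with $o(L)$ bits. In this worst-case sense, raising the memory from polynomial in $k$ to any sublinear function of $L$ saves no computation at leading order.

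The results are asymptotic, and we report no simulations. Our memory bound is far larger than the stack for the $(128,64)$ codes of \cite{Bac}. It would be useful to know whether the degree of the polynomial can be made independent of $\epsilon$.

The converse uses channels built for the purpose and concerns the hard limit at vanishing error probability. We do not know the best factor for the discounted measures of \cite{Bac} on the binary symmetric channel, or whether $e$ is also optimal for the expected number of checks.

\end{document}
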